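# Quantum Limits on Function Estimation at Finite Kinetic Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Heisenberg limit $N^{-q/(q+1)}$ for estimating a phase function of smoothness $q$ with $N$ particles was obtained with probes of infinite kinetic energy. We determine the minimax error when the mean-square wavenumber per input particle is at most $K^2$, for periodic functions in a Sobolev ball (bounded by $\pi/3$ if $q\le1/2$). Between the standard quantum limit and the Heisenberg limit lies a third regime, $N^{(1-q)/(2q+1)}\ll K\ll N^{1/(q+1)}$, in which the error is of order $(NK)^{-q/(q+2)}$. Neither entanglement nor multiple passes with feedback can improve this order. At fixed $K$, the scaling of the standard quantum limit cannot be beaten for any $q\le1$. For single-pass probes we also obtain the exact prefactor throughout the third regime. It is attained by squeezing wavenumber modes, and its formula changes at $q=2/3$.

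---

A limit on precision depends on which resources are counted. For a single phase, counting particles gives the standard quantum limit (SQL) $N^{-1/2}$ and the Heisenberg limit $N^{-1}$ [1]. The exponents are smaller for a phase that varies in time or space, as is known for Gaussian signals [2–5]. Kura and Ueda [6] considered deterministic functions of smoothness $q$ and obtained the SQL $N^{-q/(2q+1)}$ and the Heisenberg limit $N^{-q/(q+1)}$. They found that position-localized and wavenumber-localized probes perform equally well for $q\le1$, and they left the prefactors open.

Both of their Heisenberg-limited probes place many particles at exactly the same point. This is so even for their wavenumber state, in which only the *total* wavenumber vanishes. Such probes have infinite kinetic energy; in optical terms, they need unbounded angular spread or bandwidth. A plane wave has no kinetic energy and suffices for the SQL. This raises the question of how much of the quantum advantage is paid for by energy.

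In this Letter we answer this question. We find the order of the optimal error for every energy, and the exact single-pass constant in the regime where energy sets the error. Counting energy also removes the equivalence between position and wavenumber probes. The sharp lower bound holds for arbitrary entangled states. It rests on a Bayesian inequality in which an inverse moment of the generators replaces the quantum Fisher information.

***Setup.***—We use the model of Ref. [6] on a circle of unit length. A particle has a position $x$ and an internal state $\pm$. The gate multiplies $|x;+\rangle$ by $e^{i\varphi(x)}$ and leaves $|x;-\rangle$ unchanged. An estimator $\tilde\varphi$ is judged by its mean-square periodic error (MSPE)

$$\delta^2=\mathbb E\int_0^1[\tilde\varphi(x)-\varphi(x)]_{2\pi}^2\,dx,\tag{1}$$

where $[\,\cdot\,]_{2\pi}$ is the distance to $2\pi\mathbb Z$. Write $\varphi_k=\int_0^1e^{-ikx}\varphi\,dx$ for $k\in2\pi\mathbb Z$, and let $\|\cdot\|$ be the $L^2$ norm. For fixed $q,M>0$, the class $\mathcal W$ consists of the real periodic functions with

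$$|\varphi|_q^2:=\sum_k|k|^{2q}|\varphi_k|^2\le M^2.\tag{2}$$

For $q=1$ this is the condition $\int|\varphi'|^2\le M^2$ of Ref. [6]. For $q\le1/2$ the functions can be discontinuous, and we then also require $|\varphi|\le\pi/3$, as the position-state method of Ref. [6] does.

A probe is any state of $N$ particles and an ancilla such that

$$\sum_{i=1}^N\langle\hat p_i^2\rangle\le NK^2,\qquad \hat p_i=-i\,\partial/\partial x_i.\tag{3}$$

Each particle passes through the gate once, and the subsequent measurement is unrestricted. Let $\delta_*^2$ be the infimum, over probes and measurements, of the worst MSPE on $\mathcal W$.

We also consider *multipass* protocols. These make $N$ single-particle passes, with arbitrary operations in between. For them, Eq. (3) means that the values of $\langle\hat p^2\rangle$ just before the passes sum to at most $NK^2$, for every $\varphi\in\mathcal W$.

Below, $c$ and $C$ are positive constants independent of $N$, $K$ and $\varphi$, and $u\ll v$ means $u/v\to0$.

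**Theorem 1.** *For all $N\ge1$ and $K\ge0$, we have $cR_0^{-q}\le\delta_*\le CR_0^{-q}$, where*

$$R_0=\min\Big\{N^{\frac1{q+1}},\ \max\big\{N^{\frac1{2q+1}},\,(NK)^{\frac1{q+2}}\big\}\Big\}.\tag{4}$$

*The lower bound also holds for multipass protocols.*

Thus the Heisenberg limit requires an energy per particle of order $N^{2/(q+1)}$. At fixed $K>0$, the optimal exponent is that of the SQL for $q\le1$, and it is $q/(q+2)$ for $q>1$.

**Theorem 2.** *Let $N\to\infty$ with*

$$N^{\frac{1-q}{2q+1}}\ll K\ll N^{\frac1{q+1}}.\tag{5}$$

*Then the optimal single-pass error satisfies*

$$\delta_*^2=(1+o(1))\Big(1+\frac q2\Big)M^2R^{-2q},\qquad R=\Big(\frac{2\pi\sqrt{2q}\,MNK}{A_q}\Big)^{\frac1{q+2}},\tag{6}$$

*where*

$$A_q=\frac q{2q+4}\quad(q\ge\tfrac23),\qquad A_q=\Big(\frac{3q}{6q+4}\Big)^{3/2}\quad(q\le\tfrac23).\tag{7}$$

For $q>1$, condition (5) includes every fixed $K>0$. For $q=1$ and $1\ll K\ll\sqrt N$, the result is

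$$\delta_*^2\simeq\frac32\Big(\frac{M^2}{12\sqrt2\,\pi NK}\Big)^{2/3}.$$

We will use that (5) is equivalent to the two conditions $K\ll R$ and $R^3\ll NK^2$.

***Estimation method.***—Describe the $+$ particles by a boson field with quadratures $X=\hat a+\hat a^\dagger$ and $Y=-i(\hat a-\hat a^\dagger)$. A *beam* of intensity $n$ and squeezing spectrum $S_k=S_{-k}\ge1$ is the Gaussian state whose Wigner function describes

$$X=2\sqrt n+\xi_X,\qquad Y=\xi_Y.$$

Here $\xi_X$ and $\xi_Y$ are independent centered stationary noises with spectra $S_k$ and $1/S_k$. Squeezing adds $\nu_k=(S_k-1)^2/4S_k$ particles to mode $k$. The kinetic energy is therefore at most $\frac14\sum_kk^2(S_k-1)$.

Suppose that other beams have supplied an estimate $g$, and put $\eta=\varphi-g$. As part of the measurement we remove the phase $g$ and record $Y_{\rm out}=X\sin\eta+Y\cos\eta$. For a filter $\Lambda$ with even Fourier multipliers $0\le\lambda_k\le1$, the new estimate is $\tilde\varphi=\Lambda\big(g+Y_{\rm out}/(2\sqrt n)\big)$. Its error is exactly

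$$\tilde\varphi-\varphi=(\Lambda-1)\varphi+\frac{\Lambda\xi_Y}{2\sqrt n}+\rho,\tag{8}$$

where

$$\rho=\Lambda\Big[\sin\eta-\eta+\frac{\xi_X\sin\eta+\xi_Y(\cos\eta-1)}{2\sqrt n}\Big].$$

Multiplication by a function $f$, followed by $\Lambda$, has squared Hilbert–Schmidt norm $\|f\|^2\sum_k\lambda_k^2$. Since $\sin^2\eta+(\cos\eta-1)^2\le\eta^2$, it follows that

$$\mathbb E\big[\|\rho\|^2\mid g\big]\le\|\sin\eta-\eta\|^2+\frac{S_{\max}\sum_k\lambda_k^2}{4n}\,\|\eta\|^2.\tag{9}$$

These formulas explain the new exponent. With a cutoff $R$, the energy allows squeezing $S\sim NK^2/R^3$. The noise in (8) then has mean square of order $R^4/(NK)^2$, which balances the squared bias $R^{-2q}$ at $R\sim(NK)^{1/(q+2)}$. The last coefficient in (9) is of order $K^2/R^2$ and is small under (5).

Sections I and II of the Supplemental Material prove the upper bounds, with exactly $N$ particles. All beams pass through the gate at once, and only their readout is adaptive, in the manner of adaptive homodyne detection [2,5].

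***Optimality of the scaling.***—We prove the lower bound in Theorem 1 for multipass protocols, which include single-pass ones. We combine Assouad's hypercube construction [7] with the quantum adversary argument [8]. The energy enters through an integration by parts.

Suppose $|\varphi|\le\pi/3$. Take the representative of $\tilde\varphi(x)$ in $(-\pi,\pi]$ and clip it to $[-\pi/3,\pi/3]$. The ordinary error of the result is at most the original periodic error. It therefore suffices to bound the ordinary error.

Fix a real $U\in C_c^\infty(0,1)$ with $\|U'\|=1$. For $\mathbf u\in\{0,1\}^J$, let

$$\varphi_{\mathbf u}(x)=\vartheta\sum_{b=0}^{J-1}u_b\,U'(Jx-b),\qquad\vartheta=cJ^{-q}.$$

Interpolating between the $L^2$ norm and the derivative of order $\lceil q\rceil$ gives $|\varphi_{\mathbf u}|_q\le C\vartheta J^q$. For small $c$, these functions lie in $\mathcal W$ and are bounded by $\pi/3$.

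Purify the protocol, and compare two inputs that differ only in bit $b$. Let $\psi(x)$ and $\psi'(x)$ be the $+$ components of the two states before a pass. That pass changes their overlap by

$$\Delta=\int\big(e^{\pm i\vartheta U'(Jx-b)}-1\big)\langle\psi(x)|\psi'(x)\rangle\,dx.$$

Let $n,n'$ be the squared norms of these components on cell $b$, and let $e,e'$ be those of their $x$-derivatives. Clearly $|\Delta|\le C\vartheta\sqrt{nn'}$. Expanding the exponential and integrating its linear term by parts also gives

$$|\Delta|\le\frac{C\vartheta}J\big(\sqrt{ne'}+\sqrt{n'e}\big)+C\vartheta^2\sqrt{nn'}.\tag{10}$$

Sum over passes and cells, and average over uniform $\mathbf u$. Flipping a bit preserves the uniform law, so $n$ and $n'$ each total at most $N$, while $e$ and $e'$ each total at most $NK^2$. By the Cauchy–Schwarz inequality, the final states obey

$$\mathbb E_{\mathbf u,b}\big|1-\langle\Psi|\Psi'\rangle\big|\le C\min\Big\{\frac N{J^{q+1}},\ \frac{NK}{J^{q+2}}+\frac N{J^{2q+1}}\Big\}.\tag{11}$$

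Take $J=\lceil C_1R_0\rceil$ with $C_1$ large enough that this is at most $1/8$. The mean trace distance is then at most $1/2$, so any decoder gets at least a quarter of the bits wrong on average. Decode each bit by the nearer of its two profiles. A wrong bit then contributes at least $\vartheta^2/4J$ to the squared error. Hence $\delta^2\ge\vartheta^2/16\ge cR_0^{-2q}$ for some $\mathbf u$. ∎

***Position states.***—Consider a single-pass probe whose $+$ particles are confined to $n_1$ equal cells, in the sense that their wavefunctions vanish at the cell boundaries. The mean number $N_+$ of such particles satisfies $N_+(\pi n_1)^2\le NK^2$. The first bound in (11) holds with $N_+$ in place of $N$, so the worst-case error satisfies

$$\delta\ge c\,(1+NK^2/n_1^2)^{-q/(q+1)}.$$

The position-state method of Ref. [6] uses $n_1\ge c\,\delta^{-1/q}$ sampling sites to reach error $\delta$. For any probe confined to that many cells, the last inequality gives

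$$\delta\ge c\,(1+NK^2)^{-q/(q+3)}.\tag{12}$$

This exceeds $\delta_*$ by a diverging factor throughout (5). Confining particles to the sampling cells thus wastes energy, however they are entangled.

***Optimality of the prefactor.***—The exact constant needs two further results. The first is a general Bayesian bound.

**Lemma 1.** *Let $P=(P_1,\dots,P_m)$ be bounded commuting observables, with $m\ge3$. Suppose that $\theta\sim\mathcal N(0,\sigma^2I_m)$ is encoded as $e^{i\theta\cdot P}|\psi\rangle$. Then every estimator satisfies*

$$\mathbb E|\tilde\theta-\theta|^2\ge(m-2)^2\,\Big\langle\psi\Big|\frac1{4|P|^2+m/\sigma^2}\Big|\psi\Big\rangle.\tag{13}$$

In the Bayesian quantum Cramér–Rao bound [9], the expectation is taken inside the denominator, where rare configurations with large $|P|$ can make the bound useless. In (13), a configuration counts only in proportion to its probability.

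The second result bounds the first moment of the density fluctuations. For $\mathbf U\in C_c^\infty((0,1);\mathbb R^d)$ and $b=0,\dots,J-1$, define

$$P_b[\mathbf U]=\sum_{i\ \text{in state}\ +}\mathbf U'(Jx_i-b).$$

**Lemma 2.** *Fix $\mathbf U$ with orthonormal components in $L^2(0,1)$. If $K\ll J$ and $J^3\ll NK^2$, then uniformly over probes satisfying (3),*

$$\sum_b\big\langle|P_b[\mathbf U]|\big\rangle\le(2+o(1))\,\frac{NK}J.\tag{14}$$

These lemmas are proved in Secs. III and IV. In Sec. V we apply them to a Gaussian prior that nearly fills the ellipsoid (2), following the strategy of Pinsker's theorem [10,7].

Because (14) constrains only a first moment, a probe can trade precision in one region for precision in another. For $q\ge2/3$ this gains nothing, and a uniform final beam is optimal. For $q<2/3$ our optimal probe divides the circle into randomly placed arcs of unequal intensity. This is the origin of the two cases in (7).

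***Comparison with earlier limits.***—The stochastic Heisenberg limit was derived for stationary Gaussian beams by Berry, Hall and Wiseman [3], and for general states by Berry, Tsang, Hall and Wiseman [4]. Those bounds constrain the photon flux and correspond to the first entry of (4). For $d$ separate phases, Górecki and Demkowicz-Dobrzański [11] showed that the Fisher information predicts the wrong dependence on $d$. They placed the asymptotic total variance between $1.89\,d^3/N^2$ and $2\,d^3/N^2$. None of these bounds charges for kinetic energy. To our knowledge, the third regime and its constant have not been obtained before.

***Conclusion and outlook.***—Particle number and kinetic energy together determine the order of the optimal error in function estimation, through Eq. (4). At bounded energy per particle, a scaling advantage over the SQL requires smoothness $q>1$. In the regime (5), Eq. (6) leaves no room for improvement by any single-pass probe, even by a constant factor. We have not determined the constant for multipass protocols, or at the two boundaries of (5).

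---

# Supplemental Material

## I. Squeezed-beam method

We prove the upper bound in Theorem 1. Since $\delta\le\pi$, we may assume that $N$ is large. A quantity is called *negligible* if it decays faster than every power of $N$.

### A. From beams to $N$ particles

Consider a Gaussian state of several beams, with quadrature mean $2\alpha$ and symmetrized covariance $1+2T$, where $T$ is trace class. Its total particle number has the standard generating function

$$\langle(1+s)^{\hat n}\rangle=\det(1-sT)^{-1/2}\exp\big[s\langle\alpha,(1-sT)^{-1}\alpha\rangle\big],\qquad 0\le s\|T\|_{\rm op}<1.$$

For our beams, $\|T\|_{\rm op}\le S_{\max}/2$ and $\|T\|_1\le\sum(S_k-1)$, where the sum runs over all beams and modes. Suppose that

$$\|\alpha\|^2+\|T\|_1\le(1-\gamma)N,\qquad S_{\max}\le N^{1-c},\tag{S1}$$

for a fixed $\gamma\in(0,1)$. Markov's inequality with $s=\gamma/(2S_{\max})$ gives

$$\Pr(\hat n>N)\le\exp\big[-\gamma^2N/(4S_{\max})\big].$$

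Projecting onto $\hat n\le N$ therefore changes the MSPE negligibly. The projection commutes with the kinetic energy, so it raises the mean energy by at most a factor $1+o(1)$.

The projected state embeds in the $N$-particle model as follows. The ancilla stores the occupation numbers of the beams. Consecutive groups of $+$ particles carry the wavefunctions of the beams, and the remaining particles are put in $|k=0;-\rangle$. This isometry intertwines the gates and preserves the kinetic energy. It can be undone at the start of the measurement. Hence it suffices to work with beams satisfying (S1).

### B. A coarse estimate

Put $h=1/\ln N$ and $J_0=\lceil N^{(q+2)/(2q+2)}\rceil$. Use an unsqueezed beam of intensity $hN$, which has no kinetic energy, and heterodyne the flat mode in each of $J_0$ equal cells. This gives the cell averages $\bar f$ of $f=e^{i\varphi}$, with complex Gaussian errors of variance $J_0/(hN)$. Except with negligible probability, all errors are at most $h/4$. From now on we condition on an outcome with this property.

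Let $Z=\{x:|f-\bar f|>h/4\}$. Outside $Z$, the argument of the measured value is within $h$ of $\varphi$ modulo $2\pi$. We define a real estimate $g_0$ in two cases.

- If $q>1/2$, the class is uniformly Hölder continuous, so $Z$ is empty for large $N$. Unwrapping the arguments from cell to cell gives $g_0$ uniformly within $h$ of $\varphi+2\pi j$, for some integer $j$. We rename that function $\varphi$.
- If $q\le1/2$, let $g_0$ be the principal argument. With $\bar\varphi$ the cell averages of $\varphi$, we have $\|f-\bar f\|\le\|\varphi-\bar\varphi\|\le CJ_0^{-q}$. Hence $|Z|\le Ch^{-2}J_0^{-2q}$.

In both cases $|Z|=o(N^{-2q/(q+1)})$. Also, $|g_0-\varphi|$ is at most $h$ off $Z$ and at most $C$ on $Z$.

We clip every intermediate estimate pointwise to $[g_0-h,g_0+h]$. This increases its squared error by at most $C|Z|$. Its residual then obeys $|\eta|\le2h$ off $Z$, so (9) becomes

$$\mathbb E\|\rho\|^2\le\Big(h^4+\frac{S_{\max}\sum_k\lambda_k^2}{4n}\Big)\mathbb E\|\eta\|^2+C|Z|.\tag{S2}$$

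### C. Doubling the resolution

Let $c_0>0$ be small, and put $k_j=2^{-j}c_0R_0$. Choose $j_0$ with $1\le k_{j_0}<2$. For $j=0,\dots,j_0$, beam $j$ has intensity $n_j=2^{-j}N/8$. Its modes with $|k|\le k_j$ have squeezing

$$S^{(j)}=\max\{1,\,k_j^{2q+1}/n_j\},$$

and its other modes are unsqueezed. There are at most $2k_j$ modes with $|k|\le k_j$. Since $R_0^{q+1}\le N$, we have $S^{(j)}k_j/n_j\le64c_0$.

Read the beams in the order $j_0,\dots,0$, starting from $g_0$. For beam $j$, use the sharp filter $|k|\le k_j$, with the preceding clipped estimate as $g$. By (8) and (S2), the mean squared errors satisfy

$$e_j\le(2M^2+1)k_j^{-2q}+2(h^4+32c_0)\,e_{j+1}+C|Z|,\qquad e_{j_0+1}\le C.$$

For small $c_0$ and large $N$, the coefficient of $e_{j+1}$ is at most $2^{-2q-1}$. Induction gives $e_j\le Ck_j^{-2q}$, and hence $e_0\le CR_0^{-2q}$.

It remains to count resources. If $R_0\le N^{1/(2q+1)}$ and $c_0\le1/8$, no mode is squeezed and the energy is zero. Otherwise $R_0^{q+2}\le NK$, and the energy is at most

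$$\sum_jk_j^{2q+4}/n_j\le16c_0NK^2\le NK^2/2$$

for small $c_0$. Condition (S1) holds with $\gamma=1/2$, because $\sum_j n_j\le N/4$, $\sum(S_k-1)\le32c_0N$ and $S_{\max}\le8N^{q/(q+1)}$. This completes the proof of Theorem 1. ∎

## II. Attaining the prefactor

From here on we assume (5), take $R$ from (6), and set

$$r=\max\{q,2/3\}.$$

### A. A random filter

Let $\tau\in(0,1]$ be random, with $\Pr(\tau\le t)=(1-q/r)t^{2q}$ for $t<1$ and an atom of mass $q/r$ at $1$. For $q\ge2/3$ this simply means $\tau=1$. Put $\lambda_\tau(t)=(1-|t/\tau|^r)_+$. Direct integration gives

$$\mathbb E\,(1-\lambda_\tau(t))^2=\min\{1,|t|^{2q}\},\qquad\mathbb E\Big(\int_0^\infty t\lambda_\tau(t)\,dt\Big)^{2/3}=A_q^{2/3}.$$

For the second identity, the integral equals $\tau^2r/(2r+4)$, and $\mathbb E\tau^{4/3}=6q/(3q+2)$ when $q\le2/3$.

Fix $\epsilon>0$. Round $\tau$ upward to finitely many values, with probabilities $w_l>0$. Replace each resulting filter by a smooth, even, compactly supported majorant $\lambda_l\le1$. Both steps only decrease $1-\lambda$. With fine enough approximations and a small $t_0>0$, we obtain

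$$\sum_lw_l(1-\lambda_l(t))^2\le|t|^{2q},\qquad\Big(\sum_lw_la_l^{2/3}\Big)^3\le(1+\epsilon)A_q^2,\tag{S3}$$

where $a_l=\int_0^\infty(t+t_0)\lambda_l(t)\,dt$.

### B. The beams

First use Sec. I with $\epsilon N$ in place of $N$. It supplies a clipped estimate $g$ with $\mathbb E\|\eta\|^2\le C_\epsilon R^{-2q}$.

Put $\omega_l=a_l^{2/3}/\sum_{l'}w_{l'}a_{l'}^{2/3}$, so that $\sum_lw_l\omega_l=1$. For each $l$, prepare a beam with

$$n_l=\omega_lN,\qquad S_k=1+\frac{4\pi\omega_lNK^2}{a_lR^3}\,\frac{\lambda_l(k/R)}{|k/R|+t_0}.$$

Read it with the filter $\Lambda_l$ whose multipliers are $\lambda_l(k/R)$. For the even functions involved, $\sum_kF(k/R)\simeq(R/\pi)\int_0^\infty F$. Therefore

$$\sum_kk^2\nu_k\le(1+o(1))\,\omega_lNK^2,\qquad\mathbb E\Big\|\frac{\Lambda_l\xi_Y}{2\sqrt{n_l}}\Big\|^2\le(1+o(1))\,\frac{a_l^2R^4}{16\pi^2\omega_l^2N^2K^2}.\tag{S4}$$

Moreover, $S_{\max}R/N=O(R/N+K^2/R^2)\to0$. Hence $\sum_k(S_k-1)=o(N)$, and (S2) gives $\mathbb E\|\rho\|^2=o(R^{-2q})$.

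Divide the circle into arcs $I_l$ of lengths $w_l$. Choose smooth masks $0\le\chi_l\le1$ that equal $1$ on a neighborhood of the closure of $I_l$ and satisfy $\|\chi_l\|^2\le(1+\epsilon)w_l$. For $q\ge2/3$ there is only one arc, and $\chi_l\equiv1$. Rotate all arcs and masks by one uniform random angle, stored in the ancilla.

Before the gate, attenuate beam $l$ by

$$\hat a\mapsto\chi_l\,\hat a+\sqrt{1-\chi_l^2}\;\hat a_{\rm vac}.$$

This maps $\alpha$ to $\chi_l\alpha$ and $T$ to $\chi_lT\chi_l$, so it increases neither norm of $T$. The kinetic energy becomes

$$\|\chi_l\|^2\sum_kk^2\nu_k+\|\chi_l'\|^2\Big(n_l+\sum_k\nu_k\Big).$$

The second term vanishes for $q\ge2/3$. For $q<2/3$ it is $O(N)=o(NK^2)$, since (5) then forces $K\to\infty$.

### C. The error

On $I_l$, output the estimate from beam $l$. The mask alters the record $Y_{\rm out}/(2\sqrt{n_l})$ only at a fixed positive distance from $I_l$, by a field with bounded mean and bounded covariance operator. At that distance the kernel of $\Lambda_l$ is negligible, because $\lambda_l$ is smooth and $R$ exceeds a positive power of $N$. Thus (8) holds on $I_l$ up to a negligible error.

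Average over the rotation and use (S3) and (S4). The remainders contribute $o(R^{-2q})$, so

$$\delta^2\le M^2R^{-2q}+(1+\epsilon)\frac{A_q^2R^4}{16\pi^2N^2K^2}+o(R^{-2q}).$$

By (6), the second term equals $(1+\epsilon)\frac q2M^2R^{-2q}$.

For large $N$, all beams together have $\|\alpha\|^2+\|T\|_1\le(1+3\epsilon)N$ and energy at most $(1+3\epsilon)NK^2$. Run the construction with $N/(1+4\epsilon)$ in place of $N$, apply Sec. I A, and let $\epsilon\to0$. This proves the upper bound in Theorem 2. ∎

## III. A Bayesian bound from Hardy's inequality

We prove Lemma 1. The first step writes the risk as a kinetic energy in Fourier space, a device also used in Refs. [11,12].

We may assume that the risk is finite. By Naimark's theorem, the measurement is an isometry $V$ followed by a measurement of commuting observables $\hat\theta$. Let $p$ be the prior density, and set

$$\Psi(\theta)=\sqrt{p(\theta)}\;Ve^{i\theta\cdot P}\psi.$$

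The risk is $\sum_j\int\|(\theta_j-\hat\theta_j)\Psi(\theta)\|^2\,d\theta$.

The unitary Fourier transform of $\Psi$ is $\widehat\Psi(Q)=V\,\widehat{\sqrt p}\,(Q-P)\,\psi$. Put $\Phi(Q)=e^{iQ\cdot\hat\theta}\widehat\Psi(Q)$. Plancherel's theorem and Hardy's inequality on $\mathbb R^m$ give

$$\mathbb E|\tilde\theta-\theta|^2=\int\|\nabla\Phi\|^2\,dQ\ \ge\ \frac{(m-2)^2}4\int\frac{\|\Phi(Q)\|^2}{|Q|^2}\,dQ.$$

The function $\|\Phi(Q)\|^2$ is the probability density of $P+G$. Here $P$ has its joint distribution in $\psi$, and $G\sim\mathcal N(0,I_m/4\sigma^2)$ is independent of it. For fixed $P$, Jensen's inequality gives

$$\mathbb E_G|P+G|^{-2}\ge\big(|P|^2+m/4\sigma^2\big)^{-1}.$$

This proves (13). ∎

## IV. Kinetic energy and density fluctuations

We prove Lemma 2. Let $\mu$ be the joint density of positions and internal states in the probe, and let $\mathbb E$ refer to $\mu$. For a purification $\psi$, we have $|\partial_i\mu|\le2\|\psi\|\,\|\partial_i\psi\|$ pointwise, with norms taken in the ancilla space. This observation, familiar from the Hoffmann-Ostenhof inequality [13], gives

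$$\sum_i\mathbb E(\partial_i\ln\mu)^2\le4NK^2.\tag{S5}$$

At first, do not assume orthonormality. Write $P_b=P_b[\mathbf U]$. Let $\mathbf U_{ib}=\mathbf U(Jx_i-b)$ if particle $i$ is in state $+$, and $\mathbf U_{ib}=0$ otherwise. Put

$$\Gamma=\sqrt{N/J},\qquad \mathbf e_b=\frac{P_b}{\sqrt{|P_b|^2+\Gamma^2}}.$$

Then $|\mathbf e_b|\le1$, $|P_b|\le\Gamma+\mathbf e_b\cdot P_b$, and $|\partial_i\mathbf e_b|\le CJ/\Gamma$. Since $P_b=J^{-1}\sum_i\partial_i\mathbf U_{ib}$, integration by parts yields

$$\mathbb E[\mathbf e_b\cdot P_b]=-\frac1J\sum_i\mathbb E\big[(\mathbf e_b\cdot\mathbf U_{ib})\,\partial_i\ln\mu+\partial_i\mathbf e_b\cdot\mathbf U_{ib}\big].$$

Each particle lies in only one cell. Summing over $b$ and using (S5) with the Cauchy–Schwarz inequality gives

$$\sum_b\mathbb E|P_b|\le C\sqrt{NJ}+\frac{2K\sqrt{NH}}J,\qquad H=\mathbb E\sum_{b,i}(\mathbf e_b\cdot\mathbf U_{ib})^2.\tag{S6}$$

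The first term is $o(NK/J)$ because $J^3\ll NK^2$. Since $H\le CN$, we conclude that

$$\sum_b\mathbb E\big|P_b[\mathbf U]\big|\le C_{\mathbf U}\,NK/J\tag{S7}$$

for every fixed $\mathbf U$.

Now let the components be orthonormal. Fix $\epsilon>0$, and choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1+\epsilon$ and $\int\chi=1$. The matrix function $\mathbf U\mathbf U^{\mathsf T}-\chi I$ has integral zero. It therefore equals $W'$ for a smooth matrix function $W$ with compact support in $(0,1)$. Applying (S7) to the entries of $W$ gives

$$H\le(1+\epsilon)N+\sum_b\mathbb E\big|P_b[W]\big|\le\big(1+\epsilon+C_WK/J\big)N.$$

Since $K\ll J$ and $\epsilon$ is arbitrary, (S6) proves (14). ∎

## V. Asymptotic optimality of the prefactor

Fix $\epsilon\in(0,1/2)$, then a large integer $B$, and then a large even integer $m$. The limit $N\to\infty$ is taken with these fixed.

### A. The prior

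Put $\ell=1-\epsilon$. Choose a real window $\zeta\in C_c^\infty(0,1)$ with $\sum_{j\in\mathbb Z}\zeta(y+j\ell)^2=1$. The functions

$$\sqrt{2/\ell}\;\zeta(y)\cos(2\pi jy/\ell),\qquad\sqrt{2/\ell}\;\zeta(y)\sin(2\pi jy/\ell)\qquad(j\ge1)$$

are orthonormal.

For $\beta=1,\dots,B$, let $\mathbf U_\beta$ collect the $m$ functions with $\beta m/2<j\le(\beta+1)m/2$. Their wavenumbers lie between $\kappa_\beta$ and $\kappa_{\beta+1}$, where $\kappa_\beta=\pi m\beta/\ell$. Put $t_\beta=\beta/B$ and $J=\lceil R/\kappa_B\rceil$, so that $J\kappa_\beta\simeq Rt_\beta$.

Consider the random function

$$\varphi(x)=\sum_{b=0}^{J-1}\sum_{\beta=1}^B\frac{\theta_{b\beta}\cdot\mathbf U_\beta'(Jx-b)}{\kappa_\beta},\tag{S8}$$

with independent $\theta_{b\beta}\sim\mathcal N(0,\sigma_\beta^2I_m)$ and

$$\sigma_\beta^2=\frac{D\,t_\beta^{1-r}}{mB},\qquad D=(1-\epsilon)(2q+2-r)M^2R^{-2q}.$$

We check that this prior concentrates on $\mathcal W$. For fixed $u\in C_c^\infty(0,1)$, a Riemann sum gives

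$$|u(J\,\cdot-b)|_q^2\simeq J^{2q-1}\int|\xi|^{2q}|\hat u(\xi)|^2\,\frac{d\xi}{2\pi}.$$

If $u$ is the derivative of one of our functions of wavenumber $\kappa$, the integral is $\kappa^{2q+2}(1+o(1))$ as $\kappa\to\infty$. Thus, up to a factor tending to $1$ as $N\to\infty$ and then $m\to\infty$,

$$\mathbb E|\varphi|_q^2\le\frac{DR^{2q}}B\sum_\beta t_\beta^{2q+1-r}\,(1+1/\beta)^{2q+2}.$$

The right side tends to $(1-\epsilon)M^2$ as $B\to\infty$. We may therefore assume that $\mathbb E|\varphi|_q^2\le(1-\epsilon/2)M^2$.

The cells are disjoint, so interpolation gives $|\varphi|_q^2\le CJ^{2q-1}|\theta|^2$. As a quadratic form in standard Gaussians, $|\varphi|_q^2$ thus has operator norm $O(1/J)$ and trace $O(1)$. Its variance is $O(1/J)$, so (2) holds with probability tending to $1$.

In addition, $\sup|\varphi|=O(\sqrt{D\ln J})\to0$ in probability. The ratio $\|\varphi\|^2/D$ is an average of $J$ independent variables with a fixed common law and finite variance. For a suitable $C$, the event

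$$\varphi\in\mathcal W,\qquad\sup|\varphi|\le\pi/3,\qquad\|\varphi\|^2\le CD\tag{S9}$$

therefore has probability tending to $1$.

### B. Reduction to a single cell

Take any single-pass protocol with worst MSPE $\delta^2$, and purify its probe. Clip its estimate to $[-\pi/3,\pi/3]$ as in the main text, and project it onto the $L^2$ ball of radius $\sqrt{CD}$. On the event (S9), its ordinary risk is at most $\delta^2$. The complement contributes $o(D)$ to the Bayes risk, by the Cauchy–Schwarz inequality.

Projecting onto the span of the functions in (S8) gives estimates $\tilde\theta_{b\beta}$ without increasing the error. Every function of the form (S8) satisfies

$$\|\varphi\|\ge(1-C_\epsilon/m)\,|\theta|/\sqrt J.$$

Indeed, within a rescaled cell, differentiating the trigonometric factors produces an orthogonal family with norms at least $1$. Differentiating the window contributes at most $C_\epsilon/m$ times the norm of the coefficients.

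Apply Lemma 1 to each $\theta_{b\beta}$, conditionally on the other coefficients. Its generator is $P_b[\mathbf U_\beta]/\kappa_\beta$. All generators commute, so the conditioning does not change their distribution. We obtain

$$\delta^2+o(D)\ge\Big(1-\frac{C_\epsilon}m\Big)\frac DJ\sum_b\mathbb E\Big[\frac1B\sum_\beta\frac1{t_\beta^{r-1}+z_{b\beta}/t_\beta^2}\Big],\tag{S10}$$

where

$$z_{b\beta}=\frac{4D\,|P_b[\mathbf U_\beta]|^2}{m^2B\kappa_B^2}.$$

Let $\mathbf U=(\mathbf U_1,\dots,\mathbf U_B)$ and $s_b^2=B^{-1}\sum_\beta z_{b\beta}$. Then $s_b=2\pi\sqrt D\,|P_b[\mathbf U]|/(\ell\kappa_B^2)$. Since $J$ is of order $R$, condition (5) lets us apply Lemma 2:

$$\frac1J\sum_b\mathbb Es_b\le(1+o(1))\frac{4\pi\sqrt D\,NK}{\ell R^2}=\frac{s_*+o(1)}{\sqrt{1-\epsilon}},\qquad s_*=A_q\sqrt{\frac{2(2q+2-r)}q}.\tag{S11}$$

### C. Convexity

Let $F_B(s)$ be the infimum of the bracket in (S10) over $z_\beta\ge0$ with $B^{-1}\sum_\beta z_\beta\le s^2$. Note that $A_r=r/(2r+4)$. We claim that for large $B$ and all $s\ge0$,

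$$F_B(s)\ge\mathcal L(s)-\epsilon,\qquad\mathcal L(s)=\tfrac12+2A_r-2\sqrt{A_r}\,s.\tag{S12}$$

For a multiplier $\nu>0$,

$$f_\nu(t):=\min_{z\ge0}\Big[\frac1{t^{r-1}+z/t^2}+\nu^2z\Big]=\begin{cases}2\nu t-\nu^2t^{r+1},&\nu t^r\le1,\\ t^{1-r},&\nu t^r\ge1.\end{cases}$$

This function is continuous on $[0,1]$. Hence

$$\liminf_{B\to\infty}F_B(s)\ge\int_0^1f_\nu\,dt-\nu^2s^2.$$

We choose $\nu$ as follows, and call the resulting right side $F(s)$.

- For $s\ge\sqrt{A_r}$, take $\nu=[2s^2+2/(r+2)]^{-1}\le1$. Then
$$F(s)=\frac1{4\,[s^2+1/(r+2)]}.$$
This is convex where $3s^2\ge1/(r+2)$, which covers the whole range because $r\ge2/3$.

- For $0<s\le\sqrt{A_r}$, write $s^2=A_r\tau^{r+2}$ and take $\nu=\tau^{-r}$. Then
$$F(s)=\tfrac12\tau^{2-r}+\int_\tau^1t^{1-r}\,dt,\qquad F'(s)=-2\sqrt{A_r}\;\tau^{1-3r/2}.$$
The derivative is nondecreasing, again because $r\ge2/3$.

At $s=\sqrt{A_r}$, both branches have value $1/2$ and slope $-2\sqrt{A_r}$. So $F$ is convex and lies above its tangent $\mathcal L$.

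Each $F_B$ is nonnegative and nonincreasing, while $\mathcal L$ is Lipschitz and eventually negative. Applying the limit inferior on a sufficiently fine finite grid of positive $s$ therefore proves (S12).

### D. Conclusion of the proof

Insert (S12) into (S10) and use (S11). Let $N\to\infty$, then $m\to\infty$, and finally $\epsilon\to0$, with $B$ chosen large for each $\epsilon$. All estimates are uniform over probes and measurements, so

$$\liminf\frac{\delta_*^2}{M^2R^{-2q}}\ge(2q+2-r)\,\mathcal L(s_*).$$

If $q\ge2/3$, then $r=q$, $s_*=\sqrt{A_q}$ and $\mathcal L(s_*)=1/2$.

If $q<2/3$, then $2q+2-r=\frac23(3q+2)$, $A_r=1/8$ and $s_*=3\sqrt2\,q/(6q+4)$. In this case

$$\mathcal L(s_*)=\frac34-\frac{3q}{6q+4}=\frac{3(q+2)}{4(3q+2)}.$$

In both cases $(2q+2-r)\mathcal L(s_*)=1+q/2$. This matches Sec. II and proves Theorem 2. ∎
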